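\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}

\begin{document}

\noindent{\Large\bf On the characterization of probability distributions by maxima of random variables with a known copula}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} Klebanov (1973) and Kotlarski (1978) showed that two maxima formed from independent random variables can determine the distributions of all of them. We find exactly when such a characterization survives known dependence. Let
$$U_i=\max(a_{i1}Z_1,\dots,a_{in}Z_n),\qquad 1\le i\le p,$$
where $A=(a_{ij})$ is a known nonnegative matrix without zero columns. The $Z_j$ are positive, with continuous and strictly increasing distribution functions, and their copula is known and has a positive density. The law of $(U_1,\dots,U_p)$ determines all the marginals, for every such copula, if and only if the rows of $A$ can be rescaled so that no two columns attain their maxima on the same set of rows. Hence Kotlarski's theorem holds for all these copulas, whereas Klebanov's theorem does so exactly when $n\le3$. For generic positive coefficients the condition is $n\le 2p-1$. Special coefficients allow $n=2^p-1$ and no more. We also prove that, if no two columns are proportional, identification holds for all copulas whose density is uniformly close enough to one.

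\head{Keywords:} Kotlarski's lemma; Identifiability; Characterization; Copula; Dependent random variables; Maxima.

\head{MSC 2020: Primary 62E10; Secondary 62H05}

\section{Introduction}

Kotlarski (1978) proved that the law of the pair $(\max(X_0,X_1),\max(X_0,X_2))$ determines the laws of three independent random variables $X_0,X_1,X_2$ with a common support. Klebanov (1973) recovered any number of independent components from two suitably weighted maxima. Both results are presented in Prakasa Rao (1992, Chapter 2). We ask which characterizations of this kind really need independence.

Prakasa Rao (2023, 2024) extended them to max-independent random variables. The second of these papers, which is our starting point, treats the pair
\begin{equation}\label{PR}
U=\max(X,aZ_1,bZ_2),\qquad V=\max(Y,cZ_1,dZ_2)
\end{equation}
with $Z_1,Z_2$ identically distributed. Max-independence stays close to independence. Every proper subfamily is independent, and the joint distribution function is the product of the marginals times a generator, which cancels from the equations when it is given. For common shock models with other forms of dependence, Chen and Gui (2026) prove identifiability within parametric families of marginals.

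Something about the dependence has to be known: halving $X_1$ on the event $X_1<X_0$ does not change Kotlarski's pair. We assume that the copula is known, as Zheng and Klein (1995) did for competing risks, and we allow any copula with a positive density. The copula does not cancel, and the usual functional equations are no longer available. Throughout, the components are positive with continuous and strictly increasing distribution functions, and the coefficients are known and nonnegative. Negative coefficients are not treated.

Our main result, Theorem 2.2, decides for every coefficient matrix which marginals are identified under all these copulas. It also gives a single smooth copula under which all the remaining marginals fail to be identified. Section 3 draws the consequences. Kotlarski's theorem does not need independence. Klebanov's theorem can fail as soon as there are four components, and identification in (\ref{PR}) can fail when $(a-b)(c-d)<0$. With $p$ maxima one can guarantee identification of $2p-1$ components for generic positive coefficients, and of $2^p-1$ for the best coefficients. These numbers may be compared with the $p(p+1)/2$ of Rao (1971) for linear forms in independent variables. Section 4 shows that Klebanov's theorem persists, for any number of maxima, when the copula density is uniformly close to one, and that upper and lower bounds on the density are not enough.

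\section{Identifiability by maxima for random variables with a known copula}

We first recall the independent case.

\head{Theorem 2.1:} (Klebanov (1973)) {\it Let $Z_1,\dots,Z_n$ be independent and positive, with distribution functions that are positive on $(0,\infty)$. Let $a_j,b_j>0$, and let the ratios $a_j/b_j$ be distinct. Then the law of $(\max_j a_jZ_j,\max_j b_jZ_j)$ determines the law of each $Z_j$.}

\medskip
Let $\cF$ be the class of continuous distribution functions which vanish at $0$ and increase strictly on $(0,\infty)$. Let $\cC$ be the class of $n$-dimensional copulas having an almost everywhere positive density. Given $C\in\cC$ and $F=(F_1,\dots,F_n)\in\cF^n$, take a random vector $W$ with distribution function $C$ and put $Z_j=F_j^{-1}(W_j)$.

Throughout, $A=(a_{ij})$ is a nonnegative $p\times n$ matrix with no zero column, and
$$U=\Phi(Z),\qquad \Phi_i(z)=\max_j a_{ij}z_j,\quad 1\le i\le p.$$
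We call $F_j$ {\it identifiable under} $C$ if any two vectors $F,F^*\in\cF^n$ which, combined with $C$, give the same law of $U$ satisfy $F_j=F_j^*$. Starred quantities always refer to $F^*$.

\head{Definition:} For $w\in[0,\infty)^p$ put $h_j(w)=\max_i w_ia_{ij}$. We say that $w$ {\it reaches} column $j$ if $h_j(w)>0$. In that case the {\it label} of the column is the nonempty set
$$S_j(w)=\{i: w_ia_{ij}=h_j(w)\}.$$
The vector $w$ is {\it separating} if the columns that it reaches have pairwise different labels. A column is {\it separated} if some separating vector reaches it.

\medskip
After taking logarithms, the labels encode the types used in tropical convexity by Develin and Sturmfels (2004).

\head{Theorem 2.2:} {\it (a) If column $j$ is separated, then $F_j$ is identifiable under every $C\in\cC$.

(b) Suppose that some column is not separated. Then there are a copula $C$, with a strictly positive $C^\infty$ density on $(0,1)^n$, and vectors $F,F^*\in\cF^n$ which give the same law of $U$, although $F_j\ne F_j^*$ for every column $j$ that is not separated. The two laws of $Z$ can be chosen to have positive $C^\infty$ densities and to be arbitrarily close in total variation to any given absolutely continuous law on $(0,\infty)^n$.

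(c) All of $F_1,\dots,F_n$ are identifiable under every $C\in\cC$ if and only if there is a $w\in(0,\infty)^p$ for which $S_1(w),\dots,S_n(w)$ are pairwise different.}

\medskip
The proof uses three lemmas. The first is a uniqueness statement for competing risks. It goes back to Berman (1963) for independent risks and to Zheng and Klein (1995) for two risks with a known copula. Carri\`ere (1995) treated several risks by differential equations. We give a direct proof because we assume no smoothness.

\head{Lemma 2.3:} {\it Let $Y$ be a random vector in $(0,\infty)^n$ which falls in every nonempty open subset with positive probability. Let $Y_j^*=T_j(Y_j)$, where the $T_j$ are increasing homeomorphisms of $(0,\infty)$. Suppose that $M=\max_jY_j$ and $M^*=\max_jY_j^*$ are almost surely attained at unique indices $J$ and $J^*$. If $(M,J)$ and $(M^*,J^*)$ have the same law, then every $T_j$ is the identity.}

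\head{Proof:} Let $E=\{(s,j):T_j(s)>s\}$. If $(M,J)\in E$, then $M^*\ge T_J(M)>M$. If $M^*>M$, then
$$T_{J^*}(M^*)>T_{J^*}(M)\ge T_{J^*}(Y_{J^*})=M^*,$$
so that $(M^*,J^*)\in E$. Put $E_t=\{(s,j)\in E:s>t\}$. The events $\{M\le t<M^*\}$ and $\{(M,J)\in E_t\}$ are disjoint, and by the above each implies $(M^*,J^*)\in E_t$. Therefore
$$P(M\le t<M^*)\le P((M^*,J^*)\in E_t)-P((M,J)\in E_t)=0.$$
Taking all rational $t$ gives $M^*\le M$ almost surely.

If $T_j(s)>s$ for some $s$, then the set of $y$ with $T_j(y_j)>y_j$ and $y_j>y_k$ for all $k\ne j$ is nonempty and open. We have $M^*>M$ whenever $Y$ lies in it, which is a contradiction. So $T_j(s)\le s$ for all $s$. Exchanging $Y$ and $Y^*$ gives the reverse inequality. \eop

The second lemma shows that a failure of separation always has one particular form. Its proof takes the greatest element of a set of weights, much as extremal prices are found in assignment markets (Demange, Gale and Sotomayor (1986)).

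\head{Lemma 2.4:} {\it There is a set $R$ of rows with the following properties. Let $J_0$ be the set of columns with a positive entry in some row of $R$, and let $J_1$ be the set of the other columns.

(i) The separated columns are exactly those in $J_0$, and a single separating vector reaches all of them.

(ii) Suppose that $J_1\neq\emptyset$. Then there are a partition of $R^c$ into nonempty sets $B_1,\dots,B_m$, distinct columns $j_1,k_1,\dots,j_m,k_m$ in $J_1$, and a vector $v$ which is positive on $R^c$ and zero on $R$, such that}
$$S_{j_r}(v)=S_{k_r}(v)=B_r,\qquad 1\le r\le m.$$

\head{Proof:} Call $w\in[0,\infty)^p$ {\it admissible} if the columns with $h_j(w)>1$ have pairwise different labels. Let $\cW$ be the set of admissible vectors. It contains all sufficiently small $w$.

{\it Step 1: $\cW$ is closed under coordinatewise maxima.} Let $w,w'\in\cW$ and $u=\max(w,w')$. Suppose that $h_j(u),h_k(u)>1$ and $S_j(u)=S_k(u)=S$. Pick $i\in S$. By symmetry we may assume $u_i=w_i$. Then $h_j(w)=h_j(u)>1$ and $h_k(w)=h_k(u)>1$, and
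$$S_j(w)=\{l\in S:w_l=u_l\}=S_k(w).$$
Hence $j=k$.

{\it Step 2: $\cW$ is a closed set.} Let $w\notin\cW$. Then two columns $j\neq k$ have $h_j(w),h_k(w)>1$ and the same label $S$, and $w_i>0$ on $S$. For $w'$ near $w$ we still have $h_j(w'),h_k(w')>1$, and both labels are contained in $S$. Each of them is then the set of $i\in S$ which maximize $w'_i/w_i$. So $w'\notin\cW$.

{\it Step 3: proof of (i).} Let $R$ be the set of $i$ for which $w_i$ is unbounded on $\cW$. The other coordinates are bounded on $\cW$ by some constant $b_0$. Every positive multiple of a separating vector is admissible. So a separating vector vanishes outside $R$ and reaches only columns in $J_0$.

By Step 1, $\cW$ contains vectors whose coordinates in $R$ are all as large as we please. For such a vector $w$, every $j\in J_0$ has $h_j(w)>1$ and $S_j(w)\subset R$. Replace the coordinates of $w$ outside $R$ by zero. The resulting vector $\hat w$ is separating and reaches exactly $J_0$. (If $R$ is empty, then $\hat w=0$.)

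{\it Step 4: proof of (ii).} The set $R^c$ is nonempty because $A$ has no zero column. Let $\cV$ be the set of admissible vectors for the submatrix with rows $R^c$ and columns $J_1$, extended by zero on $R$.

Let $u\in\cV$ and let $\lambda$ be large. At $\lambda\hat w+u$, the columns in $J_0$ have the distinct labels $S_j(\hat w)\subset R$. The columns in $J_1$ have the same values $h_j$ and the same labels as at $u$, and these labels lie in $R^c$. Thus $\lambda\hat w+u\in\cW$, and so $u_i\le b_0$ for all $i$. By Steps 1 and 2, applied to the submatrix, $\cV$ is compact and has a greatest element. From now on $u$ denotes this element. It is positive on $R^c$, so it reaches all of $J_1$.

We claim that for every nonempty $I\subset R^c$ there are $j\ne k$ in $J_1$ with
\begin{equation}\label{trace}
S_j(u)\cap I=S_k(u)\cap I\ne\emptyset .
\end{equation}
Multiply the coordinates of $u$ in $I$ by $1+\epsilon$, where $\epsilon>0$ is small. A column whose label meets $I$ gets the new label $S_j(u)\cap I$. Every other column keeps its value $h_j$ and its label, which is disjoint from $I$. If (\ref{trace}) failed for all pairs, the new vector would therefore belong to $\cV$. This contradicts the maximality of $u$ and proves the claim.

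Put $I_1=R^c$. As long as $I_r\ne\emptyset$, apply (\ref{trace}) to $I_r$. Call the two columns $j_r,k_r$ and the common intersection $B_r$, and put $I_{r+1}=I_r\setminus B_r$. This produces a partition $B_1,\dots,B_m$ of $R^c$. The labels of $j_r$ and $k_r$ at $u$ contain $B_r$ and are contained in $B_1\cup\dots\cup B_r$. Let $v_i=(1+\epsilon)^ru_i$ for $i\in B_r$, and $v_i=0$ on $R$. For small $\epsilon>0$, both labels at $v$ are exactly $B_r$. In particular the $2m$ columns are distinct. \eop

We now prepare the counterexample. Suppose that $J_1\neq\emptyset$. Multiplying a row of $A$ by a positive number only rescales an observation. Multiplying a column by a positive number only rescales a component, and does not affect the copula. Multiply each row $i\in R^c$ by $v_i$, and then rescale the columns in $J_1$. By Lemma 2.4 we may thus assume that, for some $q\in(0,1)$,
\begin{equation}\label{normal}
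\begin{array}{ll}
a_{ij_r}=a_{ik_r}=1 & \mbox{for } i\in B_r,\\
a_{ij}\le q & \mbox{for } i\in B_r,\ j\in J_1\setminus\{j_r,k_r\},\\
a_{ij}=0 & \mbox{for } i\in R,\ j\in J_1.
\end{array}
\end{equation}

Fix $t_0>0$ and an increasing $C^\infty$ diffeomorphism $\tau$ of $(0,\infty)$ such that
$$\tau(t)=2t\ \ (t\le t_0/4),\qquad \tau(t)>t\ \ (t<t_0),\qquad \tau(t)=t\ \ (t\ge t_0).$$
Define $T(z)=(T_1(z_1),\dots,T_n(z_n))$ as follows. For the paired columns let
$$T_{j_r}=\tau,\qquad T_{k_r}=\tau^{-1}.$$
For $j\in J_0$ let $T_j$ be the identity. For each unpaired $j\in J_1$ let $T_j$ be either $\tau$ or the identity. Finally, let $\Theta$ be the involution of $(0,\infty)^n$ which, for each $r$, exchanges $z_{j_r}$ and $z_{k_r}$ if both are less than $t_0$, and which changes nothing else. It preserves every product measure with identical factors.

\head{Lemma 2.5:} {\it For every $\eta>0$ there is an integer $K\ge1$ such that}
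\begin{equation}\label{key}
\Phi(T^Kz)=\Phi(T^{-K}\Theta z),\qquad z\in[\eta,\infty)^n .
\end{equation}

\head{Proof:} The iterates under $\tau$ of a point of $(0,t_0)$ increase to $t_0$. So we can choose $K$ with $\tau^K(\eta)\ge qt_0$. Put $x=T^Kz$ and $y=T^{-K}\Theta z$. If $j\in J_0$ or $z_j\ge t_0$, then $x_j=y_j=z_j$. For all other $j$, both $x_j$ and $y_j$ are less than $t_0$. In particular $\Phi_i(x)=\Phi_i(y)$ for $i\in R$.

For each $r$ we have
\begin{equation}\label{pair}
\max(x_{j_r},x_{k_r})=\max(y_{j_r},y_{k_r})\ge qt_0 .
\end{equation}
Indeed, if $z_{j_r},z_{k_r}<t_0$, then $x_{j_r}=y_{k_r}=\tau^K(z_{j_r})\ge qt_0$ and $x_{k_r}=y_{j_r}=\tau^{-K}(z_{k_r})$. Otherwise both maxima equal $\max(z_{j_r},z_{k_r})\ge t_0$.

Now let $i\in B_r$. By (\ref{normal}), the $r$th pair contributes the common value (\ref{pair}) to $\Phi_i(x)$ and to $\Phi_i(y)$. Any other column either contributes the same term to both, or contributes less than $qt_0$ to each. Hence $\Phi_i(x)=\Phi_i(y)$. \eop

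For a finite measure $\nu$ on $(0,\infty)^n$, write $T\nu$, $\Phi\nu$ and so on for its images, and put
$$\partial\nu=\Phi T\nu-\Phi\nu .$$
Suppose that $Z$ has a law $\mu$ with a positive density and $\partial\mu=0$. Then $Z$ and $Z^*=T(Z)$ have the same copula and give the same law of $U$. Their marginals are related by $F_j^*=F_j\circ T_j^{-1}$, so they differ whenever $T_j$ is not the identity.

\head{Proof of Theorem 2.2:} (a) Let $w\in[0,\infty)^p$ reach at least one column, and put $Y_j=h_j(w)Z_j$ for the columns it reaches. Two of these variables are equal only when $W$ lies in a Lebesgue null set. So their maximum $M$ is almost surely attained at a unique index $J$, and
\begin{equation}\label{obs}
\max_i w_iU_i=M,\qquad \{i:w_iU_i=M\}=S_J(w).
\end{equation}
If $w$ is separating, (\ref{obs}) expresses $(M,J)$ as a function of $U$ which depends only on $A$ and $w$.

Suppose that $F$ and $F^*$ give the same law of $U$. Construct $Z$ and $Z^*$ from the same $W$. Then $Y_j^*$ is the image of $Y_j$ under the increasing homeomorphism $s\mapsto h_j\,(F_j^*)^{-1}(F_j(s/h_j))$, where $h_j=h_j(w)$. The vector $Y$ has full support because $C\in\cC$. Lemma 2.3 gives $F_j=F_j^*$ for every column reached by $w$.

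(b) Use the normalization (\ref{normal}), and take $T_j=\tau$ for all unpaired $j\in J_1$. Let $0<\epsilon<1$. Choose a probability measure $\mu_0$ within $\epsilon/2$ of the given law in total variation, with a $C^\infty$ density of compact support in $(0,\infty)^n$. Choose $t_0$ so that this support lies in $[t_0,\infty)^n$. Then $T\mu_0=\mu_0$, and so $\partial\mu_0=0$.

For $N\ge1$, take a $C^\infty$ probability density with compact support in $(0,\infty)$ which is positive on $[1/N,N]$. Let $\nu_N$ be the product of $n$ copies of the corresponding law. By Lemma 2.5 there is a $K=K(N)$ for which (\ref{key}) holds on the support of $\nu_N$. Put
$$\mu_N=\frac1{2K}\sum_{l=-K}^{K-1}T^l\nu_N .$$
The sum for $\partial\mu_N$ telescopes, and $\Theta\nu_N=\nu_N$. Hence
$$2K\,\partial\mu_N=\Phi T^K\nu_N-\Phi T^{-K}\nu_N=\Phi T^{-K}\Theta\nu_N-\Phi T^{-K}\nu_N=0 .$$
The density of $\mu_N$ is $C^\infty$, has compact support, and is positive on $[1/N,N]^n$.

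Now let
$$\mu=\Bigl(1-\sum_{N\ge1}\epsilon_N\Bigr)\mu_0+\sum_{N\ge1}\epsilon_N\mu_N .$$
Here $\epsilon_N>0$ and $\sum\epsilon_N<\epsilon/2$. We take $\epsilon_N$ so small that the density of $\epsilon_N\mu_N$, its marginal densities, and all their derivatives up to order $N$ are bounded by $2^{-N}$. Then $\partial\mu=0$. The density $f$ of $\mu$ and its marginal densities $f_j$ are positive and $C^\infty$. The marginals $F_j$ belong to $\cF$, and the copula density at $(F_1(z_1),\dots,F_n(z_n))$ is $f(z)/\prod_jf_j(z_j)$, which is positive and $C^\infty$.

Both $\mu$ and $T\mu$ are within $\epsilon/2$ of $\mu_0$. Their $j$th marginals differ for every $j\in J_1$, that is, for every column which is not separated. These two laws have all the stated properties.

(c) Sufficiency follows from (a). Conversely, if all marginals are identifiable under every $C\in\cC$, then every column is separated by (b). By Lemma 2.4(i), one separating vector reaches all columns. Replacing its zero coordinates, if any, by small positive numbers changes no label. \eop

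\section{The number of distributions identifiable by maxima}

We now apply the criterion. In the first application each observation is the plain maximum of a subfamily of the components. This is the version for maxima of the shock model of Marshall and Olkin (1967), here with dependent shocks.

\head{Theorem 3.1:} {\it Let all entries of $A$ be $0$ or $1$. Then all marginals are identifiable under every $C\in\cC$ if and only if the columns of $A$ are distinct. In particular, if $X_0,X_1,X_2$ have marginals in $\cF$ and a known copula in $\cC$, then the law of $(\max(X_0,X_1),\max(X_0,X_2))$ determines the three marginals.}

\head{Proof:} At $w=(1,\dots,1)$ the label of a column is its support. On the other hand, equal columns have equal labels at every positive $w$. Apply Theorem 2.2(c). \eop

Call a matrix with positive entries {\it generic} if
\begin{equation}\label{gen}
a_{i_1j_1}a_{i_2j_2}\cdots a_{i_lj_l}\ne a_{i_2j_1}a_{i_3j_2}\cdots a_{i_1j_l}
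\end{equation}
for all $l\ge2$, all distinct rows $i_1,\dots,i_l$ and all distinct columns $j_1,\dots,j_l$. Almost every positive matrix is generic. For $p=2$ this is the condition of distinct ratios in Theorem 2.1.

\head{Theorem 3.2:} {\it (i) For any $A$, at most $2^p-1$ marginals are identifiable under every $C\in\cC$. For each $p$ this bound is attained.

(ii) Let $A$ be positive and generic. If $n\le 2p-1$, then all marginals are identifiable under every $C\in\cC$. If $n\ge2p$, then there is a copula with a positive $C^\infty$ density under which no marginal is identifiable.

(iii) Let $p=2$. All marginals are identifiable under every $C\in\cC$ if and only if $n\le3$ and no two columns are proportional.}

\head{Proof:} (i) By Theorem 2.2, the marginals in question are those of the separated columns. By Lemma 2.4(i), these columns have distinct nonempty labels at a single vector, so there are at most $2^p-1$ of them. Theorem 3.1 gives equality when the columns are all the nonzero vectors of zeros and ones.

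(ii) Since $A$ is positive, every nonzero $w$ reaches all columns. So either all columns are separated or none is.

Suppose that $w\neq0$ is separating. Form the bipartite graph in which row $i$ is joined to column $j$ when $i\in S_j(w)$. A cycle would give equations $w_{i_s}a_{i_sj_s}=w_{i_{s+1}}a_{i_{s+1}j_s}>0$ for $1\le s\le l$, with $i_{l+1}=i_1$. Their product contradicts (\ref{gen}). The graph is therefore a forest and has at most $n+p-1$ edges. At most $p$ labels are singletons, so it has at least $2n-p$ edges. Hence $n\le2p-1$.

Suppose instead that no column is separated. Then $R$ is empty in Lemma 2.4, and $B_1,\dots,B_m$ partition all the rows. Two rows in the same $B_r$, together with the columns $j_r,k_r$, would violate (\ref{gen}) with $l=2$. Hence $m=p$ and $n\ge2p$. The assertion now follows from Theorem 2.2(a) and (b).

(iii) Necessity follows from (i) and from the fact that proportional columns have equal labels. For sufficiency, note that the ratios $\rho_j=a_{1j}/a_{2j}\in[0,\infty]$ are distinct. At $w=(1,\rho)$ the label of column $j$ is $\{1\}$, $\{1,2\}$ or $\{2\}$ according as $\rho_j>\rho$, $\rho_j=\rho$ or $\rho_j<\rho$. Take $\rho$ equal to the middle ratio if $n=3$, strictly between the two ratios if $n=2$, and equal to $1$ if $n=1$. \eop

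The model (\ref{PR}) has four components but only three unknown distributions. This reduction does not in general restore identifiability.

\head{Theorem 3.3:} {\it Let $a,b,c,d>0$ and $(a-b)(c-d)<0$. There are two laws of $(X,Y,Z_1,Z_2)$ on $(0,\infty)^4$, with positive $C^\infty$ densities and the same copula, which give the same law to the pair (\ref{PR}). Under each of them $Z_1$ and $Z_2$ are identically distributed, and each of $X,Y,Z_1$ has different distributions under the two laws.}

\head{Proof:} After exchanging $Z_1$ and $Z_2$ if necessary, we have $a>b$ and $d>c$. Then
$$U/a=\max\bigl(Z_1,\,X/a,\,(b/a)Z_2\bigr),\qquad V/d=\max\bigl(Z_2,\,Y/d,\,(c/d)Z_1\bigr).$$
This has the form (\ref{normal}), with $j_1,k_1,j_2,k_2$ corresponding to $Z_1,X/a,Z_2,Y/d$. In the proof of Theorem 2.2(b), take for $\mu_0$ a product measure with identical factors. The map $T$ acts by $\tau$ on both $Z_1$ and $Z_2$. These two coordinates therefore have equal marginals under $\mu_0$ and under every $T^l\nu_N$, and hence under $\mu$ and under $T\mu$. \eop

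\head{Remark:} Theorem 3.1 has no counterpart for the sums considered by Kotlarski (1967). Let $(X_1,X_2,-X_0)$ be centered normal with all correlations equal to $3/4$. Take the standard deviations to be either $(1,1,1)$ or $(1/2,1,1)$. The copula is the same in both cases, and in both cases each of $X_1+X_0$, $X_2+X_0$ and $X_1-X_2$ has variance $1/2$. So $(X_1+X_0,X_2+X_0)$ has the same law.

\section{Identifiability by maxima for weakly dependent random variables}

By Theorem 2.2(b), the conclusion of Theorem 2.1 can fail for laws arbitrarily close in total variation to a law with independent components. We now show that it is stable when closeness is measured uniformly in the copula density. The condition on the columns below is necessary even under independence: if column $k$ is $\kappa$ times column $j$, then $F_j$ and $F_k$ enter only through $F_j(t)F_k(t/\kappa)$.

\head{Theorem 4.1:} {\it Suppose that no two columns of $A$ are proportional. There is a constant $\gamma>1$, depending only on $A$, such that all marginals are identifiable under every copula whose density lies between $1/\gamma$ and $\gamma$.}

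\head{Proof:} {\it Step 1: choice of constants.} For each $j$ define a positive vector $w^j$ by $w^j_i=1/a_{ij}$ if $a_{ij}>0$, and by a large constant otherwise. Then $h_j(w^j)=1$, and $S_j(w^j)$ is the support of column $j$. No other column has this label. Indeed, a column with a positive entry outside the support has its label outside the support, and any other column with this label would be proportional to column $j$.

For a set $I$ of rows, let $w^{j,I}$ be $w^j$ with its coordinates in $I$ multiplied by $\lambda$. Fix $\lambda>1$ so close to $1$ that, for all $j,k,I$,
\begin{equation}\label{step}
h_k(w^{j,I})=\begin{cases}\lambda h_k(w^j)&\mbox{if } S_k(w^j)\cap I\ne\emptyset,\\ h_k(w^j)&\mbox{otherwise.}\end{cases}
\end{equation}
Choose an integer $L\ge1$ such that $\Lambda=\lambda^L$ is at least as large as all these numbers. Define $\gamma>1$ by $2^pnL(\gamma^2-1)=1/4$.

Let $C$ be a copula as in the statement, and let $F,F^*$ give the same law of $U$. Put
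$$e_k=\log F_k-\log F_k^*,\qquad \Delta(t)=\max_k\,\sup_{s\ge t}|e_k(s)|,\quad t>0 .$$
The function $\Delta$ is finite and nonincreasing. We must show that it vanishes.

{\it Step 2: a bound on increments.} Fix $j$ and $t$. For a set $I$ of rows put
$$t_k=t/h_k(w^{j,I})\ge t/\Lambda,\qquad D_I=\sum_ke_k(t_k).$$
Computing $P(\max_iw^{j,I}_iU_i\le t)$ in both models gives
\begin{equation}\label{CC}
C(F_1(t_1),\dots,F_n(t_n))=C(F_1^*(t_1),\dots,F_n^*(t_n)).
\end{equation}
The ratio $C(x)/\prod_kx_k$ lies in $[1/\gamma,\gamma]$, so $|D_I|\le2\log\gamma$. Moreover, with the other arguments fixed, $\log C$ is a locally absolutely continuous function of $\log x_k$ with derivative in $[\gamma^{-2},\gamma^2]$. Changing the arguments in (\ref{CC}) one at a time, we obtain $\sum_k\theta_ke_k(t_k)=0$ for some $\theta_k\in[\gamma^{-2},\gamma^2]$. Hence also $|D_I|\le n(\gamma^2-1)\Delta(t/\Lambda)$.

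Write $h_k,S_k$ for the values at $w^j$. By (\ref{step}), for every set $B$ of rows,
$$D_{B^c}=\sum_ke_k\Bigl(\frac t{\lambda h_k}\Bigr)+\sum_{k:\,S_k\subset B}\Bigl[e_k\Bigl(\frac t{h_k}\Bigr)-e_k\Bigl(\frac t{\lambda h_k}\Bigr)\Bigr].$$
The label $S_j$ is nonempty and belongs to no other column, and $h_j=1$. So inclusion and exclusion gives
$$\sum_{B\subset S_j}(-1)^{|S_j\setminus B|}D_{B^c}=e_j(t)-e_j(t/\lambda).$$
Consequently
$$|e_j(t)-e_j(t/\lambda)|\le2^p\min\{2\log\gamma,\ n(\gamma^2-1)\Delta(t/\Lambda)\}.$$
For $s\ge t$, add these inequalities at the points $\lambda s,\lambda^2s,\dots,\lambda^Ls$. Taking the supremum over $s$ and $j$, and putting $K_0=2^{p+1}L\log\gamma$, we obtain
\begin{equation}\label{rec}
\Delta(t)\le\Delta(\Lambda t)+\min\{K_0,\ \tfrac14\Delta(t/\Lambda)\},\qquad t>0 .
\end{equation}

{\it Step 3: the upper tail.} We claim that, for all large $t$,
\begin{equation}\label{half}
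\Delta(t)\le\tfrac12\Delta(t/\Lambda).
\end{equation}
Fix $j$ and keep $h_k=h_k(w^j)$. Put $H_k(s)=F_k(s/h_k)$ and $Q=F_j^{-1}$, so that $H_j=F_j$. Let $\beta=\beta(t)$ be the largest of the numbers $1-H_k(t)$ and $1-H_k^*(t)$, $1\le k\le n$. Then $\beta\to0$ as $t\to\infty$. Put $\delta=\Delta(t/\Lambda)$. Since $|x-y|\le|\log x-\log y|$ on $(0,1]$, we have $|H_k(s)-H_k^*(s)|\le\delta$ for all $s\ge t$ and all $k$.

Only column $j$ has the label $S_j(w^j)$. So, by (\ref{obs}) with $w=w^j$, the law of $U$ determines
$$P(J=j,\ M>t)=\int_{F_j(t)}^1\psi(x)\,dx,$$
where
$$\psi(x)=P\bigl(W_k<H_k(Q(x))\mbox{ for all }k\ne j\mid W_j=x\bigr).$$
The conditional density of each $W_k$, $k\neq j$, is at most $\gamma$. Therefore $\psi(x)\ge1-n\gamma\beta$ for almost all $x\ge F_j(t)$. By symmetry assume that $F_j(t)\le F_j^*(t)$, and put $x_0=F_j^*(t)$. Equality of the two integrals gives
\begin{align*}
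(1-n\gamma\beta)\,|F_j(t)-F_j^*(t)|&\le\int_{x_0}^1|\psi(x)-\psi^*(x)|\,dx\\
&\le\gamma\sum_{k\ne j}\int_{x_0}^1|H_k(Q(x))-H_k^*(Q^*(x))|\,dx .
\end{align*}
For $x>x_0$, both $Q(x)$ and $Q^*(x)$ exceed $t$. Hence the integral of $|H_k(Q^*(x))-H_k^*(Q^*(x))|$ over $(x_0,1)$ is at most $\beta\delta$. Next, $s$ lies between $Q(x)$ and $Q^*(x)$ exactly when $x$ lies between $F_j(s)$ and $F_j^*(s)$. By Fubini's theorem,
$$\int_{x_0}^1|H_k(Q(x))-H_k(Q^*(x))|\,dx\le\int_t^\infty|F_j(s)-F_j^*(s)|\,dH_k(s)\le\beta\delta .$$
Finally, $(1-\beta)|e_j(t)|\le|F_j(t)-F_j^*(t)|$. For large $t$ these bounds give
$$|e_j(t)|\le\frac{2n\gamma\beta}{(1-\beta)(1-n\gamma\beta)}\,\Delta(t/\Lambda)\le\tfrac12\Delta(t/\Lambda).$$
This holds for every $j$, and $\Delta$ is nonincreasing, so (\ref{half}) follows.

{\it Step 4: conclusion.} If (\ref{half}) holds at $\Lambda t$, then (\ref{rec}) gives $\Delta(t)\le\frac12\Delta(t)+\frac14\Delta(t/\Lambda)$, so (\ref{half}) holds at $t$. It therefore holds for all $t>0$. Iterating it, and using the bound $K_0$ in (\ref{rec}), we get
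$$\Delta(t)\le2^{-r}\Delta(t\Lambda^{-r})\le2^{-r}\bigl(\Delta(t)+rK_0\bigr),\qquad r\ge1 .$$
Letting $r\to\infty$ shows that $\Delta(t)=0$. \eop

Our last result shows that $\gamma$ cannot in general be arbitrary. It applies, in particular, to the coefficients of Theorem 2.1 whenever $n\ge4$.

\head{Theorem 4.2:} {\it Suppose that $A$ has positive entries and no nonzero separating vector. Then there is a copula, with density between two positive constants, under which some marginals are not identifiable.}

\head{Proof:} Here $R$ and $J_0$ are empty. Use the normalization (\ref{normal}), so that all entries lie in $[\alpha,1]$ for some $\alpha>0$. Take $t_0=1$, and let $T_j$ be the identity for the unpaired columns. Let $g$ be a positive continuous probability density on $(0,\infty)$ which is constant on $(0,1]$. Let $\pi$ be the measure with density $\prod_jg(z_j)$. We shall add to $\pi$ a measure that cancels $\partial\pi$.

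Let $D$ be the box on which $z_{k_r}<1/4$ for all $r$ and $z_j<1/2$ for all other $j$. On $D$, the map $T\Theta$ sends $(z_{j_r},z_{k_r})$ to $(2z_{k_r},z_{j_r}/2)$ and fixes the unpaired coordinates. It therefore preserves the restriction of $\pi$ to $D$. Let $\sigma$ be the restriction of $\pi$ to the complement of $D$. Since $\Theta\pi=\pi$,
\begin{equation}\label{defect}
\Phi\sigma-\Phi T\Theta\sigma=\Phi\pi-\Phi T\pi=-\partial\pi .
\end{equation}

If $z\notin D$, then each of $z$ and $T\Theta z$ has a coordinate at least $1/8$, which contributes at least $\alpha/8$ to every row of $\Phi$. Put $\eta=\alpha/64$, and modify $z$ by adding $\eta$ to each coordinate that is less than $\eta$. These coordinates remain below $2\eta$, and their images under $T\Theta$ remain below $4\eta<\alpha/8$. The pairs exchanged by $\Theta$ are the same as before. So the modification changes neither $\Phi(z)$ nor $\Phi(T\Theta z)$. Let $\nu$ be the image of $\sigma$ under this modification. Then $\nu$ is carried by $[\eta,\infty)^n$, it satisfies $\nu\le2^n\pi$, and (\ref{defect}) holds with $\nu$ in place of $\sigma$.

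Take $K$ from Lemma 2.5 and put
$$\mu=\pi+\sum_{l=1}^{K-1}T^l\Theta\nu+\sum_{l=-K}^{-1}T^l\nu .$$
Applying (\ref{key}) at $\Theta z$ gives $\Phi T^K\Theta\nu=\Phi T^{-K}\nu$. Hence
$$\partial\mu=\partial\pi+(\Phi T^K\Theta\nu-\Phi T\Theta\nu)+(\Phi\nu-\Phi T^{-K}\nu)=0 .$$

Each iterate $\tau^l$ has derivative between two positive constants. It preserves $(0,1)$, where $g$ is constant, and it is the identity elsewhere. Therefore $\pi\le\mu\le K_1\pi$ for some constant $K_1$. Normalize $\mu$ to have mass one. Its density is then within a factor $K_1$ of $\prod_jg(z_j)$, and each of its marginal densities is within a factor $K_1$ of $g$. So its marginals belong to $\cF$, and its copula density lies between $K_1^{-n-1}$ and $K_1^{n+1}$. The laws $\mu$ and $T\mu$ share this copula and give the same law of $U$, but their marginals differ for all the paired columns. \eop

\head{References}
\begin{description}

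\item Berman, S.M. 1963. Note on extreme values, competing risks and semi-Markov processes, {\it Annals of Mathematical Statistics}, 34:1104-1106.

\item Carri\`ere, J.F. 1995. Removing cancer when it is correlated with other causes of death, {\it Biometrical Journal}, 37:339-350.

\item Chen, M., and Gui, W. 2026. Copula-based dependent censoring with a partially activated Marshall--Olkin common shock. arXiv:2612.01691.

\item Demange, G., Gale, D., and Sotomayor, M. 1986. Multi-item auctions, {\it Journal of Political Economy}, 94:863-872.

\item Develin, M., and Sturmfels, B. 2004. Tropical convexity, {\it Documenta Mathematica}, 9:1-27.

\item Klebanov, L.B. 1973. Reconstituting the distribution of the components of a random vector from distributions of certain statistics, {\it Mathematical Notes}, 13:531-532.

\item Kotlarski, I. 1967. On characterizing the gamma and the normal distribution, {\it Pacific Journal of Mathematics}, 20:69-76.

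\item Kotlarski, I. 1978. On some characterization in probability by using minima and maxima of random variables, {\it Aequationes Mathematicae}, 17:77-82.

\item Marshall, A.W., and Olkin, I. 1967. A multivariate exponential distribution, {\it Journal of the American Statistical Association}, 62:30-44.

\item Prakasa Rao, B.L.S. 1992. {\it Identifiability in Stochastic Models: Characterization of Probability Distributions}. New York: Academic Press.

\item Prakasa Rao, B.L.S. 2023. On some characterizations of probability distributions based on maxima or minima of some families of dependent random variables. arXiv:2312.04951.

\item Prakasa Rao, B.L.S. 2024. On a characterization of probability distribution based on maxima of independent or max-independent random variables. arXiv:2407.10111.

\item Rao, C.R. 1971. Characterization of probability laws by linear functions, {\it Sankhy\=a, Series A}, 33:265-270.

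\item Zheng, M., and Klein, J.P. 1995. Estimates of marginal survival for dependent competing risks based on an assumed copula, {\it Biometrika}, 82:127-138.

\end{description}

\end{document}
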